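# The price of adapting to symmetry in mode estimation under ψ-weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** The mode of a symmetric density can be estimated at the root-$n$ rate, while a general mode cannot. We ask how well one estimator can do in both situations. The data are stationary and ψ-weakly dependent, with a Hölder marginal density and bounded bivariate densities. The loss is $L^p$, $p\ge2$, and the dependence coefficients are $O(r^{-a})$, where $a>p/2-1$ for $\psi_1$ and $a>p/2$ for $\psi_2$. We find the exact order of the smallest maximal risk compatible with a prescribed faster polynomial rate at symmetric densities. Above an explicit threshold for $a$, the price of adaptation is logarithmic, as for independent data. Below it, the price is a power of $n$, and the exponent of the attainable rate can be arbitrarily close to zero although both separate problems remain easy. Good performance at one fixed process already forces this loss. For squared error, a kernel mode estimator with a data-driven bandwidth attains the bound.

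**Keywords** Weak dependence · Mode · Symmetry · Adaptation · Minimax lower bound · Bandwidth

## 1 Introduction

We study the limits of mode estimation under the ψ-weak dependence of Doukhan and Louhichi (1999). Hwang and Shin (2016) gave convergence rates and asymptotic normality for kernel mode estimators in this setting, and derived a bandwidth that minimizes the asymptotic mean squared error. Their formula breaks down at symmetric densities, where the bias vanishes and a much larger bandwidth is preferable. They therefore inflate the estimated bandwidth, as a compromise between normal and non-normal distributions. This raises the question of how good any such compromise can be.

For independent data, optimal kernels and bandwidths for the mode were studied by Eddy (1980), Romano (1988) and Grund and Hall (1995). Minimax lower bounds go back to Hasminskii (1979). The absence of bias under symmetry was noted by Chernoff (1964) and exploited by Chacón and Fernández Serrano (2024).

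As for adaptation, Lepski (1990) and Brown and Low (1996) showed that it costs a logarithmic factor in pointwise estimation, and Klemelä (2005) treated adaptation to smoothness for the mode. Larger costs are known for certain pairs of classes in Gaussian models (Cai and Low 2005) and under contamination (Liu and Gao 2019).

As for weakly dependent data, Doukhan and Louhichi (2001), Ragache and Wintenberger (2006) and Bardet et al. (2008) gave rates and limit theorems for density estimators. Lerasle (2009), Gannaz and Wintenberger (2010) and Bertin and Klutchnikoff (2017) constructed adaptive density estimators under sufficiently fast decay of the coefficients. We know of no earlier lower bound showing that weak dependence raises the cost of adaptation itself.

This paper proves such a bound and shows that it is attained. Consider root mean squared error, a nondegenerate mode, smoothness three, and $\psi_1$-dependence with coefficients $O(r^{-a})$, $0<a<(\sqrt{10}-1)/3$. The minimax rate is $n^{-1/2}$ under symmetry, and it is faster than $n^{-1/5}$ without symmetry. Yet an estimator that attains the first rate cannot have maximal risk of smaller order than $n^{-a/3}$ in general. Thus slow decay of the coefficients can do far more harm to adaptation than to either estimation problem.

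Section 2 fixes the dependence conditions. Section 3 states the main results, and Sect. 4 treats bandwidth selection. Section 5 works out examples and Sect. 6 concludes. Auxiliary results and proofs are in the Appendix.

## 2 ψ-weakly dependent processes

For $g:\mathbb R^u\to\mathbb R$, let $\mathrm{Lip}(g)$ be its Lipschitz constant for the $l_1$-norm. Put
$$\psi_1(g,\tilde g,u,v)=\min(u,v)\,\mathrm{Lip}(g)\mathrm{Lip}(\tilde g),\qquad 
\psi_2(g,\tilde g,u,v)=4(u+v)\min\{\mathrm{Lip}(g),\mathrm{Lip}(\tilde g)\}.$$

**Definition 1** (Doukhan and Louhichi 1999) Let $\psi\in\{\psi_1,\psi_2\}$. A strictly stationary sequence $(X_t)$ is *ψ-weakly dependent* with coefficients $\epsilon_r\downarrow0$ if
$$|\mathrm{Cov}(g(X_{i_1},\dots,X_{i_u}),\tilde g(X_{j_1},\dots,X_{j_v}))|\le\psi(g,\tilde g,u,v)\,\epsilon_r \tag{1}$$
for all $r\ge1$, all $i_1<\dots<i_u<i_u+r\le j_1<\dots<j_v$, and all Lipschitz $g,\tilde g$ bounded by one.

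We take the indices to be distinct, since repeating one future index many times would make $\psi_1$-dependence imply pairwise independence.

By scaling, (1) for $\psi_1$ holds for all bounded Lipschitz functions. For $\psi_2$, scaling and $L^1$ approximation give
$$|\mathrm{Cov}(g,\tilde g)|\le4(u+v)\|g\|_\infty\mathrm{Lip}(\tilde g)\,\epsilon_r \tag{2}$$
for bounded measurable $g$ and bounded Lipschitz $\tilde g$. The roles of $g$ and $\tilde g$ may be exchanged.

## 3 Large sample analysis

Fix $\psi\in\{\psi_1,\psi_2\}$, an even integer $\phi\ge2$, real numbers $s\ge\phi$ and $p\ge2$, and positive constants $a,M,L,c_0$. Let $I=[-1,1]$. We write $\mathcal P$ for the set of laws of strictly stationary sequences that satisfy the following conditions.

**Assumption 1**

(A1) The marginal density $f$ and its first $\lceil s\rceil-1$ derivatives are bounded by $L$. The last of these derivatives is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Also $E|X_0|\le L$.

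(A2) There is $\theta\in I$ such that $\mathrm{sign}(\theta-x)f'(x)\ge c_0|x-\theta|^{\phi-1}$ for all $x\in I$.

(A3) Each pair $(X_0,X_r)$, $r\ge1$, has a density bounded by $L$. The sequence is ψ-weakly dependent with $\epsilon_r\le Mr^{-a}$.

By (A2), $\theta$ is the unique maximizer of $f$ on $I$, and the peak is flat of order at most $\phi$. The usual case is $\phi=2$. We take $L$ large and $c_0$ small, depending only on $s$ and $\phi$, so that the class contains the perturbations used below of
$$f_0(x)\propto\exp(-x^\phi/2).$$
Let $\mathcal S\subset\mathcal P$ consist of the laws whose marginal density is symmetric about $\theta$.

For an estimator $T=T(X_1,\dots,X_n)$, put $R(T,P)=(E_P|T-\theta|^p)^{1/p}$ and $R(T,\mathcal Q)=\sup_{P\in\mathcal Q}R(T,P)$. Estimators may depend on the fixed parameters. Set $q=2$ for $\psi_1$ and $q=1$ for $\psi_2$, and define
$$A=a+q-1,\qquad d=\max\Big(1,\frac{2q}{A}\Big),\qquad \nu=\frac{s-1}{\phi-1},\qquad D=q(s+2)-p\nu .$$
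Throughout we assume
$$A>p/2. \tag{3}$$

The first theorem supplies the two benchmarks.

**Theorem 1** *Under (3),*
$$\inf_TR(T,\mathcal S)\asymp n^{-1/2},\qquad \inf_TR(T,\mathcal P)\asymp n^{-\nu/(2s+d)} .$$

Given (3), the second rate is that of independent data exactly when $a\ge3$ for $\psi_1$, or $a\ge2$ for $\psi_2$.

We now demand a rate $n^{-\beta}$ under symmetry and ask what remains possible in general. Define
$$R_n^*(\beta,B)=\inf\{R(T,\mathcal P):\ R(T,\mathcal S)\le Bn^{-\beta}\}.$$

**Theorem 2** *Assume (3), and let $\nu/(2s+d)<\beta\le1/2$. For every sufficiently large fixed $B$,*
$$R_n^*(\beta,B)\asymp
\begin{cases}
(\log n/n)^{\nu/(2s+d)},& D\le(2s+d)(A-p\beta),\\[2pt]
n^{-\nu(A-p\beta)/D},& D>(2s+d)(A-p\beta).
\end{cases}\tag{4}$$
*The lower bounds hold for every $B>0$.*

In the second case of (4), the risk exceeds the minimax risk by a power of $n$. In that case the lower bound can be strengthened in two ways.

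**Theorem 3** *Assume (3), $\nu/(2s+d)<\beta\le1/2$ and $D>(2s+d)(A-p\beta)$, and let $B>0$. There are $c>0$ and a law $P_*\in\mathcal S$ with marginal density $f_0$, neither depending on $n$, such that the following hold for all large $n$ and all estimators $T$.*

(a) *If $R(T,P_*)\le Bn^{-\beta}$, then $R(T,\mathcal P)\ge cn^{-\nu(A-p\beta)/D}$.*

(b) *If $R(T,\mathcal S)\le Bn^{-\beta}$, then $R(T,P)\ge cn^{-\nu(A-p\beta)/D}$ for some i.i.d. law $P\in\mathcal P$.*

For $\phi=2$, the process in (a) has a standard normal marginal distribution. Part (b) shows that the price is paid even on independent samples.

**Remark 1** A symmetric process can imitate an asymmetric one throughout the sample. A perturbation of height $h^s$ and width $h$ moves the mode by about $h^\nu$, but changes expectations of Lipschitz functions by only $O(h^{s+2})$. Condition (1) therefore allows an imitation of length $n$ to have probability of order $n^{-A}h^{-q(s+2)}$. An estimator that follows the false mode incurs a $p$th moment error of order $n^{-A}h^{-D}$. Equating this with $n^{-p\beta}$ gives the second rate in (4). The imitation is a rare event, so this is a result about risks rather than limit distributions.

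## 4 Bandwidth selection

Let $K$ be an even $C^\infty$ function supported on $[-1,1]$, with $\int K=1$, $K''(0)<0$, and vanishing moments of orders $1,\dots,\lceil s\rceil$. Such kernels exist because the moment conditions can be met by changing $K$ away from zero. Put
$$\hat f_h(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),$$
and let $\hat\theta(h)$ be a measurable maximizer of $\hat f_h$ on $I$.

Theorem 2 limits every bandwidth rule, including inflated plug-in rules. For squared error, a choice between two bandwidths reaches this limit.

**Theorem 4** *Let $p=2$, assume (3), and let $\nu/(2s+d)<\beta\le1/2$. There are a constant $H$ and a data-driven bandwidth $\hat h\in\{H,n^{-1/(2s+d)}\}$ such that $R(\hat\theta(\hat h),\mathcal S)=O(n^{-\beta})$ and $R(\hat\theta(\hat h),\mathcal P)$ has the order in (4).*

The rule selects the candidate estimate nearer to a pilot. The pilot is built from sign tests that require agreement between distant parts of the sample.

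## 5 Examples

First take $\phi=2$, $s=3$, $p=2$ and $\beta=1/2$. This corresponds to the second-order case treated numerically by Hwang and Shin (2016). Put
$$a_1=(\sqrt{10}-1)/3\approx0.721,\qquad a_2=(5+\sqrt{73})/12\approx1.129 .$$

**Table 1** Exact orders of the maximal root mean squared error over $\mathcal P$

| Type | Decay exponent | No constraint | Root-$n$ required on $\mathcal S$ |
|---|---|---|---|
| $\psi_1$ | $0<a<a_1$ | $n^{-(a+1)/(3a+5)}$ | $n^{-a/3}$ |
| $\psi_1$ | $a_1\le a<3$ | $n^{-(a+1)/(3a+5)}$ | $(\log n/n)^{(a+1)/(3a+5)}$ |
| $\psi_1$ | $a\ge3$ | $n^{-2/7}$ | $(\log n/n)^{2/7}$ |
| $\psi_2$ | $1<a<a_2$ | $n^{-a/(3a+1)}$ | $n^{-2(a-1)}$ |
| $\psi_2$ | $a_2\le a<2$ | $n^{-a/(3a+1)}$ | $(\log n/n)^{a/(3a+1)}$ |
| $\psi_2$ | $a\ge2$ | $n^{-2/7}$ | $(\log n/n)^{2/7}$ |

As $a$ decreases to the boundary of (3), the unconstrained exponents tend to $1/5$ and $1/4$, while the constrained exponents tend to zero.

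The polynomial price can also occur when dependence changes neither benchmark. Take $\psi_2$, $\phi=s=p=4$ and $2<a<20/9$. The separate rates are $n^{-1/2}$ and $n^{-1/9}$, as for independent data. Requiring the first slows the second to $n^{-(a-2)/2}$.

More generally, for any $A>1$, take $\phi=s$ large and then $p<2A$ close to $2A$. With $\beta=1/2$, the second case of (4) applies. So when flat modes and higher moments are allowed, no polynomial decay rules out the phenomenon. This includes the exponents above 12 and 9 assumed in Theorem 3 of Hwang and Shin (2016).

## 6 Conclusion

We have determined, up to constants, the best compromise between symmetric and general mode estimation under Assumption 1 and (3). Its cost changes from a logarithm to a power of $n$ at an explicit threshold. For squared error, bandwidth selection achieves this compromise. We have not addressed sharp constants or adaptation to unknown $s$, $\phi$ and $a$.

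## Appendix

Constants $c,C$ may change from line to line and are uniform over $\mathcal P$. The sample size is taken to be large. Note that (3) implies $A>1$, and that $dA\ge2q$.

### Large sample results for averages and tests

The first lemma controls the variance of kernel averages.

**Lemma 1** *Let $P\in\mathcal P$, $|g|\le1$ and $S_N=\sum_{i=1}^Ng(X_i)$.*

(a) *If $\mathrm{Lip}(g)\le1$, then $\mathrm{Var}\,S_N\le CN$.*

(b) *If $0<h\le1$, $\mathrm{Lip}(g)\le1/h$, and $g$ vanishes outside an interval of length $2h$, then $\mathrm{Var}\,S_N\le CNh^{2-d}$.*

The next lemma uses Lipschitz versions of the median of means (Nemirovsky and Yudin 1983) and of repeated majority voting (von Neumann 1956). The term $\eta$ carries no logarithmic factor, which is needed for the exact orders in (4).

**Lemma 2** *Let $P\in\mathcal P$. Let $g$ be bounded, with $\mathrm{Lip}(g)\le\Lambda$ and $\mathrm{Var}\sum_{i=1}^Ng(X_i)\le N\sigma^2$ for all $N$. Suppose $|Eg(X_0)|\ge t>0$, and put $\eta=n^{-A}(\Lambda/t)^q$. Fix $Q,\gamma>0$.*

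(a) *There is a test of the sign of $Eg(X_0)$ with error probability at most $C(\sigma^2/(nt^2))^Q+C\eta$.*

(b) *There is $C_*$ such that, if $nt^2/\sigma^2\ge C_*\log n$ and $\eta\le n^{-\gamma}$, a test has error probability at most $Cn^{-Q}+C\eta$.*

*The tests do not depend on $P$, and the constants do not depend on $g,\Lambda,\sigma,t$.*

Sign tests are turned into an estimator as follows.

**Lemma 3** *Let $\delta_j=2^{-j}$. Suppose that, for $0\le j<J$ and $x\in I\cap(\delta_j/4)\mathbb Z$, we have a test of the sign of $\theta-x$ whose error probability is at most $\alpha_j$ when $|x-\theta|\ge\delta_j/4$. Then these tests yield an estimator $x_J$ with*
$$E\big[|x_J-\theta|^p\,1\{|x_J-\theta|>\delta_J\}\big]\le C\sum_{j<J}\delta_j^p\alpha_j .$$

The lower bounds use hidden Markov regimes. Let $\xi^{(k)}$ be finitely or countably many independent stationary Markov chains on $\{-1,0,1\}$. At each step, chain $k$ is redrawn from its stationary law with probability $1/m_k$, and otherwise keeps its value. Let $\Delta_k$ be odd functions with $\sum_k|\Delta_k|\le f_0/2$. Given the chains, let the $X_t$ be independent with densities
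$$f_0+\sum_k\xi_t^{(k)}\Delta_k . \tag{5}$$
This sequence is stationary, and its bivariate densities are bounded by $L$.

**Lemma 4** *Put $\pi_k=P(\xi_0^{(k)}\ne0)$ and $w_k=\int|y\Delta_k(y)|\,dy$. The sequence (5) satisfies (1) with*
$$\epsilon_r=\sum_k\pi_kw_k^q\,m_k^{q-1}e^{-r/m_k}.$$
*Nonrandom chains may be omitted from the sum.*

### Proofs

We prove the lemmas first, then the theorems.

**Proof of Lemma 1** For $\psi_1$ and $m\ge1$, inequality (1) with $u=1$ gives
$$\Big|\mathrm{Cov}\Big(g(X_i),\sum_{i+m\le j\le N}g(X_j)\Big)\Big|\le\mathrm{Lip}(g)^2\epsilon_m. \tag{6}$$
Taking $m=1$ proves (a). For $\psi_2$, part (a) follows from $\sum_r\epsilon_r<\infty$.

In (b), the bounds on the densities give $Eg(X_0)^2\le Ch$ and $|\mathrm{Cov}(g(X_0),g(X_r))|\le Ch^2$ for $r\ge1$. For $\psi_1$, (6) then yields
$$\mathrm{Var}\,S_N\le CN(h+mh^2+h^{-2}m^{-a}).$$
Take $m=\lceil h^{-d}\rceil$ and use $d(a+1)\ge4$.

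It remains to prove (b) for $\psi_2$. After a translation, $g$ is supported on $[-h,h]$. Let $\ell_0$ be the power of two in $[h^{-d},2h^{-d})$. Then $\ell_0\ge1/h$ and $\ell_0^{-a}\le h^2$. For $b\in\{h,2h,4h,\dots\}$, put
$$t_b(y)=\min\{1,(2-|y|/b)_+\}.$$
Let $\ell\ge\ell_0$ be a power of two. Write $G$ and $T_b$ for the averages of $g$ and $t_b$ over a block of $\ell$ consecutive observations. Then $|G|\le T_b$ and $ET_b\le C_1b$, where $C_1=3L$.

*Step 1.* We show that
$$E|T_b-ET_b|\le Cb\,(\ell_0/\ell)^{1/6}. \tag{7}$$
Put $z=(\ell_0/\ell)^{1/2}$. Split the block into subblocks of length $m$, where $m\in[\ell_0,\ell]$ is a power of two within a factor two of $(\ell\ell_0)^{1/2}$. Let $Y_k$ be the average of $t_b/b$ over subblock $k$. Then $EY_k^2\le C(1+1/(mb))\le C$, and so $E(Y_k-\lambda)_+\le C/\lambda$ for $\lambda\ge1$. For $|k-k'|\ge2$, (2) gives
$$|\mathrm{Cov}(Y_k\wedge\lambda,Y_{k'}\wedge\lambda)|\le C\lambda b^{-2}m^{-a}\le C\lambda(\ell_0/m)^a\le C\lambda z .$$
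Hence $E|T_b-ET_b|/b\le C/\lambda+C(m/\ell+\lambda z)^{1/2}$. The choice $\lambda=z^{-1/3}$ proves (7).

*Step 2.* Let primes refer to a second block of length $\ell$, separated from the first by at least $\ell$ indices. We show that
$$\mathrm{Cov}(G,G')\le C\ell^{-a}+C(\ell_0/\ell)^{1/6}\,\mathrm{Var}\,G. \tag{8}$$
Let $G_0$ be $G$ clipped to $[-2C_1h,2C_1h]$, and let $G_1=G-G_0$. Then
$$\mathrm{Cov}(G,G')=\mathrm{Cov}(G_0,G')+\mathrm{Cov}(G_1,G_0')+\mathrm{Cov}(G_1,G_1').$$
In each of the first two terms, one factor is bounded by $2C_1h$ and the other has Lipschitz constant at most $1/(\ell h)$. By (2), both terms are $O(\ell^{-a})$. The third is at most $E|G_1G_1'|$, because $EG_1=EG_1'$.

The events $\Omega_b=\{2C_1b<|G|\le4C_1b\}$ are disjoint, and only finitely many are nonempty. On $\Omega_b\cap\{|G'|\ge|G|\}$ we have $T_b'\ge2ET_b$, and therefore $|G'|\le2(T_b'-ET_b)$. Thus
$$|G_1G_1'|\,1\{|G'|\ge|G|\}\le8C_1\sum_b1_{\Omega_b}\Phi_b,\qquad \Phi_b=b\,|T_b'-ET_b| .$$

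For any signs $\varepsilon_b$, the function $\sum_b\varepsilon_b1_{\Omega_b}$ is bounded by one. The derivatives of the functions $bt_b$ are bounded by one and are nonzero on disjoint sets. Hence $\sum_b\varepsilon_b\Phi_b$ has Lipschitz constant at most $1/\ell$. Apply (2) to these two sums and average over independent uniform signs. This gives
$$\sum_b\mathrm{Cov}(1_{\Omega_b},\Phi_b)\le C\ell^{-a}.$$
Since $|G-EG|\ge C_1b$ on $\Omega_b$, (7) also gives
$$\sum_bP(\Omega_b)E\Phi_b\le C(\ell_0/\ell)^{1/6}\sum_bb^2P(\Omega_b)\le C(\ell_0/\ell)^{1/6}\,\mathrm{Var}\,G .$$
Exchanging the two blocks handles $|G'|<|G|$, and (8) follows.

*Step 3.* Put $V(N)=\mathrm{Var}(S_N)/N$. For $N\le\ell_0$, we have $V(N)\le C(h+Nh^2)\le Ch^{2-d}$.

Let $N>\ell_0$ be a power of two, and consider two indices that do not lie in equal or adjacent dyadic blocks of length $\ell_0$. There is a unique dyadic $\ell\in[\ell_0,N)$ such that their blocks of length $\ell$ are neither equal nor adjacent, while their blocks of length $2\ell$ are equal or adjacent. At each scale there are at most $3N/\ell$ such ordered pairs of blocks. So (8) implies
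$$V(N)\le3V(\ell_0)+C\sum_{\substack{\ell_0\le\ell<N\\ \ell\ \mathrm{dyadic}}}\big\{\ell^{1-a}+(\ell_0/\ell)^{1/6}V(\ell)\big\}.$$
Here $\sum\ell^{1-a}\le C\ell_0h^2$ and $\sum(\ell_0/\ell)^{1/6}\le C$. The discrete Gronwall inequality gives $V(N)\le Ch^{2-d}$. For general $N$, use its binary expansion and Minkowski's inequality. □

**Proof of Lemma 2** We may assume $\eta\le1$ and $\sigma^2\le nt^2$. Let $\chi$ be zero on $(-\infty,-1/4]$, one on $[1/4,\infty)$, and linear in between. Fix an integer $m\ge1$, not depending on $n$, and an integer $1\le k\le\sqrt n$. Put $N=\lfloor n/5^m\rfloor$ and $\ell=\lfloor N/(2k)\rfloor$.

Among $N$ consecutive observations, take $k$ blocks of length $\ell$ separated by gaps of length $\ell$. Let $G_1,\dots,G_k$ be the block averages of $g$, and set
$$U_0=\chi\Big(\frac1k\sum_{l=1}^k\chi(G_l/t)-\frac12\Big).$$
Suppose $U_j$ has been defined as a function of $5^jN$ consecutive observations. Evaluate it on the first, third and fifth of five consecutive stretches of that length, obtaining $x,y,z$. Define
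$$U_{j+1}=xy+yz+zx-2xyz .$$
This polynomial and its first partial derivatives map $[0,1]^3$ into $[0,1]$. Hence $0\le U_j\le1$ and
$$\mathrm{Lip}(U_j)\le4\Lambda/(k\ell t)\le C\Lambda/(nt).$$

We declare the sign positive if $U_m>1/2$. Replacing $g$ by $-g$ replaces $U_j$ by $1-U_j$. It therefore suffices to bound $2EU_m$ when $Eg(X_0)\le-t$.

Put $Z_l=\chi(G_l/t+1/2)$. Chebyshev's inequality gives $EZ_l\le16\sigma^2/(\ell t^2)$. If $U_0>0$, then at least $\lceil k/4\rceil$ of the $Z_l$ equal one. A product of distinct $Z_l$ has Lipschitz constant at most $2\Lambda/(\ell t)$. By (1), its covariance with a later $Z_l$ is at most $Ck\ell^{-A}(\Lambda/t)^q\le Ck^{A+1}\eta$. Remove the factors one at a time, and sum over the subsets of size $\lceil k/4\rceil$. This yields
$$EU_0\le2^k\Big\{\Big(\frac{16\sigma^2}{\ell t^2}\Big)^{k/4}+Ck^{A+2}\eta\Big\}
\le\Big(\frac{Ck\sigma^2}{nt^2}\Big)^{k/4}+C4^k\eta. \tag{9}$$
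Two of the three copies of $U_j$ have covariance at most $C\eta$, again by (1). Thus $EU_{j+1}\le3(EU_j)^2+C\eta$, and
$$EU_m\le C(EU_0)^{2^m}+C\eta. \tag{10}$$

For (a), take $k=1$ and $2^m\ge4Q$.

For (b), take $k=\lfloor(\gamma/3)\log n\rfloor$ and $2^m\ge12Q/\gamma$. Then choose $C_*$ so large that the ratio in the last member of (9) is at most $1/e$. It follows that $EU_0\le Cn^{-\gamma/12}$, and (10) completes the proof. □

**Proof of Lemma 3** Start from $x_0=0$. Let $x_{j+1}$ be the largest level-$j$ grid point in $I_j=I\cap[x_j-\delta_j,x_j+\delta_j]$ at which the test declares $\theta-x>0$. If there is none, let $x_{j+1}$ be the left endpoint of $I_j$.

Call level $j$ good if its tests are correct at all grid points with $\delta_j/4\le|x-\theta|\le2\delta_j$. There are at most 17 such points, and they are nonrandom. So level $j$ is bad with probability at most $17\alpha_j$.

Suppose that level $j$ is good and $|x_j-\theta|\le\delta_j$. Then $x_{j+1}<\theta+\delta_j/4$. Moreover, either the left endpoint of $I_j$ is at least $\theta-\delta_j/2$, or $I_j$ contains a grid point in $[\theta-\delta_j/2,\theta-\delta_j/4]$. In both cases $|x_{j+1}-\theta|\le\delta_{j+1}$.

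Thus $|x_J-\theta|\le\delta_J$ if all levels are good. If $j$ is the first bad level, then $|x_J-\theta|\le3\delta_j$, because $|x_{i+1}-x_i|\le\delta_i$ always holds. Summing over $j$ proves the lemma. □

**Proof of Lemma 4** First consider one chain $\xi$, with parameters $m,\pi,w$. Let $G$ and $\tilde G$ be the conditional expectations, given $\xi$, of the two functions in (1). By conditional independence, the covariance in (1) equals $\mathrm{Cov}(G,\tilde G)$.

Since $\int\Delta=0$, changing one of $\xi_{i_1},\dots,\xi_{i_u}$ from $0$ to $z$ changes $G$ by at most $|z|\,w\,\mathrm{Lip}(g)$. The chain is reversible. Let $\Gamma(z)$ be the mean of $G$ when the chain is run backwards from $\xi_{i_u}=z$. Let $\tilde\Gamma(z)$ be the mean of $\tilde G$ when it is run forwards from $\xi_{j_1}=z$. Coupling two runs by the same redraws gives
$$|\Gamma(z)-\Gamma(0)|\le|z|\,w\,\mathrm{Lip}(g)\sum_{l=1}^u(1-1/m)^{i_u-i_l}\le|z|\,w\,\mathrm{Lip}(g)\min(u,m).$$
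The same bound holds for $\tilde\Gamma$, with $\tilde g$ and $v$. By the Markov property,
$$\mathrm{Cov}(G,\tilde G)=(1-1/m)^{j_1-i_u}\,\mathrm{Cov}(\Gamma(\xi_0),\tilde\Gamma(\xi_0)).$$

The Cauchy–Schwarz inequality bounds the absolute value of the last covariance by $\pi w^2m\min(u,v)\mathrm{Lip}(g)\mathrm{Lip}(\tilde g)$. Since $|\Gamma|,|\tilde\Gamma|\le1$, it is also at most $2\pi w\min\{u\,\mathrm{Lip}(g),v\,\mathrm{Lip}(\tilde g)\}$. These are the required bounds for $\psi_1$ and $\psi_2$.

For several chains, let $G_k,\tilde G_k$ be the conditional expectations given the first $k$ chains. Orthogonality of martingale differences gives
$$\mathrm{Cov}(G,\tilde G)=\sum_kE\,\mathrm{Cov}\big(G_k,\tilde G_k\mid\xi^{(1)},\dots,\xi^{(k-1)}\big).$$
As functions of chain $k$, both $G_k$ and $\tilde G_k$ satisfy the bounds used above, with $w=w_k$. The one-chain argument therefore applies to each term. A nonrandom chain contributes zero. □

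**Proof of Theorem 1** *Upper bound on $\mathcal S$.* Take $g(y)=\tanh(y-x)$. By symmetry, $Eg(X_0)=0$ when $x=\theta$. Condition (A2) and $f\ge0$ imply $P(X_0\in I)\ge c$. Hence the derivative of $Eg(X_0)$ in $x$ is at most $-c$ on $I$.

By Lemmas 1(a) and 2(a), Lemma 3 applies with
$$\alpha_j=C(n\delta_j^2)^{-p}+Cn^{-A}\delta_j^{-q}.$$
Stop at $\delta_J\asymp n^{-1/2}$, and call the estimator $\bar\theta$. Since $p\ge q$, (3) gives
$$R(\bar\theta,\mathcal S)^p\le Cn^{-p/2}+Cn^{-A}\log n\le Cn^{-p/2}. \tag{11}$$

*Upper bound on $\mathcal P$.* At level $j$, take $h_j=c_1\delta_j^{1/\nu}$ and
$$g(y)=h_j^{-2}K'((x-y)/h_j).$$
By (A1) and the moment conditions, $|Eg(X_0)-f'(x)|\le Ch_j^{s-1}$. Choose $c_1\le1$ so small that this is at most $t_j=(c_0/2)(\delta_j/4)^{\phi-1}$. If $x\in I$ and $|x-\theta|\ge\delta_j/4$, then $Eg(X_0)$ has the sign of $\theta-x$ and absolute value at least $t_j$.

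In Lemma 2 we may take $\Lambda=Ch_j^{-3}$ and, by Lemma 1(b), $\sigma^2=Ch_j^{-2-d}$. Therefore
$$nt_j^2/\sigma^2\asymp nh_j^{2s+d},\qquad \eta_j\asymp n^{-A}h_j^{-q(s+2)},\qquad \delta_j^p\eta_j\asymp n^{-A}h_j^{-D}. \tag{12}$$
Since $A(2s+d)>2s+2q\ge q(s+2)$, there is $\gamma>0$ such that
$$\eta_j\le n^{-\gamma}\quad\text{whenever } h_j\ge n^{-1/(2s+d)}. \tag{13}$$

Let $J$ be the largest index with $h_J\ge n^{-1/(2s+d)}$. Apply Lemma 2(a), with $Q(2s+d)>p\nu$, and then Lemma 3. We obtain
$$R(x_J,\mathcal P)^p\le C\delta_J^p+Cn^{-A}\sum_{j<J}h_j^{-D}.$$
If $D>0$, the last term is $O(\delta_J^p\eta_J)$. If $D\le0$, it is $O(n^{-A}\log n)$. In both cases it is $O(\delta_J^p)$, by (13), (3) and $\nu/(2s+d)<1/2$. Finally, $\delta_J\asymp n^{-\nu/(2s+d)}$.

*Lower bounds.* Suppose that $P_0$ has mode $0$, that $P_1$ has mode $\theta_1>0$, and that $Z=dP_1/dP_0$ on the sample. We use the Cauchy–Schwarz argument underlying the inequality of Brown and Low (1996):
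$$\theta_1\le E_1|T-\theta_1|+E_0(Z|T|)\le R(T,P_1)+(E_0Z^2)^{1/2}R(T,P_0). \tag{14}$$

For $\mathcal S$, take i.i.d. laws with densities $f_0$ and $f_0(\cdot-n^{-1/2})$. The function $\delta\mapsto\int f_0(x-\delta)^2/f_0(x)\,dx$ is smooth and even, and equals one at zero. Thus $E_0Z^2=O(1)$, and (14) gives the bound.

For $\mathcal P$, fix an odd $C^\infty$ function $\omega$ supported on $[-2,2]$, with $\omega(x)=x$ on $[-1,1]$. For $0<h\le1/2$, put
$$\omega_h(x)=\kappa\,\omega(x/h),\qquad f_h=f_0+h^s\omega_h .$$
For small fixed $\kappa>0$, we have $|\omega_h|\le f_0/2$, and $f_h$ is a density satisfying (A1).

We check (A2). On $[-h,h]$, we have $f_h'=f_0'+\kappa h^{s-1}$ and $-f_0''(x)\ge cx^{\phi-2}$. Since $s\ge\phi$ and $\kappa$ is small, $f_h'$ has a zero $\theta_h\in(0,h)$, and $\theta_h\asymp h^\nu$. For $|x|\le h$,
$$\mathrm{sign}(\theta_h-x)f_h'(x)\ge c\,|x^{\phi-1}-\theta_h^{\phi-1}|\ge c\,|x-\theta_h|^{\phi-1}.$$
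For $h<|x|\le1$, we have $|h^s\omega_h'(x)|\le|f_0'(x)|/2$ and $|x-\theta_h|\le2|x|$. This proves (A2), with a constant depending only on $\phi$.

For small $h$, we now construct $P_0\in\mathcal S$ and $P_1\in\mathcal P$, with marginal densities $f_0$ and $f_h$, such that
$$E_0Z^2\le2\exp(Cnh^{2s+d}). \tag{15}$$
If $d=1$, independent observations suffice, because $\int(f_h-f_0)^2/f_0\le Ch^{2s+1}$.

If $d>1$, then $dA=2q$. Use (5) with one chain on $\{-1,1\}$, $\Delta=\omega_h$ and $m=c_2h^{-d}$. Let the chain have mean $0$ under $P_0$ and mean $h^s$ under $P_1$. Lemma 4 gives
$$\epsilon_r\le Ch^{2q}m^{q-1}(m/r)^a=Cc_2^Ar^{-a},$$
so (A3) holds for small $c_2$.

Now reveal the initial state, the redraw times and the redrawn states up to time $n$. This can only increase the second moment of the likelihood ratio. The enlarged ratio is the product of $1+h^s\zeta$ over the drawn states $\zeta$. Its second moment is $(1+h^{2s})(1+h^{2s}/m)^{n-1}$, which proves (15).

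Taking $h=n^{-1/(2s+d)}$ in (14) and (15) completes the proof. □

**Proof of Theorem 3** Put $\tau=(A-p\beta)/D$. Then $0<\tau<1/(2s+d)$, and hence $\nu\tau<\beta$. For $k\ge k_0$, set
$$m_k=2^k,\qquad b_k=c_3m_k^{-\tau},\qquad \Delta_k=b_k^s\,\omega_{b_k},\qquad \pi_k=C_2B^pm_k^{-p\beta}b_k^{-p\nu}.$$
Let chain $k$ take each of the values $\pm1$ with probability $\pi_k/2$. We choose $C_2$ large, then $c_3$ small, and then $k_0$ large. The last choice ensures $b_k\le1/2$, $\pi_k\le1$ and $\sum_k|\Delta_k|\le f_0/2$.

Let $P_*$ be the law defined by (5). Its marginal density is $f_0$. Since $w_k\le Cb_k^{s+2}$,
$$\pi_kw_k^qm_k^{q-1}\le CC_2B^pm_k^{q-1-p\beta}b_k^D=CC_2B^pc_3^D\,m_k^{-a}.$$
Also $\sum_k2^{-ka}e^{-r/2^k}\le Cr^{-a}$. Since $D>0$, Lemma 4 shows that $P_*\in\mathcal S$ for small $c_3$.

Given a large $n$, choose $k$ with $m_k/2<n\le m_k$. Let $P_1$ be obtained from $P_*$ by replacing chain $k$ with the constant $1$. Its marginal density is $f_{b_k}$, and $P_1\in\mathcal P$ by Lemma 4.

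Under $P_*$, chain $k$ equals $1$ at all times $1,\dots,n$ with probability at least
$$(\pi_k/2)(1-1/m_k)^{n-1}\ge\pi_k/(2e).$$
Given this event, the sample has exactly its law under $P_1$. So $R(T,P_*)\le Bn^{-\beta}$ implies
$$E_1|T|^p\le\frac{2e}{\pi_k}B^pn^{-p\beta}\le\frac{2^{1+p\beta}e}{C_2}\,b_k^{p\nu}\le(\theta_{b_k}/2)^p,$$
where the last inequality fixes the choice of $C_2$. Minkowski's inequality gives
$$R(T,P_1)\ge\theta_{b_k}/2\ge cn^{-\nu\tau}.$$
This proves (a).

For (b), repeat the argument with all chains other than the $k$th deleted. The first law still belongs to $\mathcal S$, and $P_1$ is now i.i.d. □

**Proof of Theorem 2** *Lower bound.* Let $R(T,\mathcal S)\le Bn^{-\beta}$. In (15), take $h=(\gamma_0\log n/n)^{1/(2s+d)}$. Since $\beta>\nu/(2s+d)$, a small enough $\gamma_0>0$ gives
$$(E_0Z^2)^{1/2}R(T,P_0)\le CBn^{C\gamma_0-\beta}=o(h^\nu).$$
By (14), $R(T,P_1)\ge ch^\nu$. This is the first lower bound in (4). The second follows from Theorem 3.

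*Upper bound.* Define
$$h_*=\max\big\{(C_3\log n/n)^{1/(2s+d)},\ n^{-(A-p\beta)/D}\big\},$$
omitting the second entry if $D\le0$. Then $h_*\to0$, and $h_*^\nu$ has the order in (4).

Use the kernel derivative functions from the proof of Theorem 1, and let $J$ be the largest index with $h_J\ge h_*$. Thus $\delta_J\asymp h_*^\nu$. For large $C_3$, (12) and (13) allow us to apply Lemma 2(b), with $Q=p$, at every level. Lemma 3 then gives an estimator $x_J$ such that
$$W=|x_J-\theta|\,1\{|x_J-\theta|>\delta_J\}$$
satisfies
$$\sup_{P\in\mathcal P}E_PW^p\le Cn^{-p}+Cn^{-A}\sum_{j<J}h_j^{-D}\le Cn^{-p\beta}. \tag{16}$$
Indeed, the sum is $O(h_*^{-D})=O(n^{A-p\beta})$ if $D>0$. If $D\le0$, it is $O(\log n)$, and $A>p\beta$.

With $\bar\theta$ as in (11), make a comparison of Lepski's (1990) type:
$$T^*=\begin{cases}\bar\theta,&|\bar\theta-x_J|\le2\delta_J,\\ x_J,&\text{otherwise.}\end{cases}$$
We always have $|T^*-\theta|\le3\delta_J+W$. Since $n^{-\beta}=o(h_*^\nu)$, (16) gives $R(T^*,\mathcal P)\le Ch_*^\nu$.

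If $|\bar\theta-x_J|>2\delta_J$ and $|x_J-\theta|\le\delta_J$, then $|x_J-\theta|\le|\bar\theta-\theta|$. Hence we also have $|T^*-\theta|\le|\bar\theta-\theta|+W$ in all cases. By (11) and (16), $R(T^*,\mathcal S)\le Cn^{-\beta}$. So $T^*$ meets the constraint when $B$ is large. □

**Proof of Theorem 4** Write $e_h=\hat f_h-E\hat f_h$. For $x\in I$,
$$H^3(E\hat f_H)''(x)=EK''((x-X_0)/H)\le K''(0)+C(1+L)/H .$$
Fix $H$ so large that the right side is negative. Under $P\in\mathcal S$, we have $(E\hat f_H)'(\theta)=0$, and therefore $E\hat f_H(\theta)-E\hat f_H(x)\ge c(x-\theta)^2$ on $I$. Consequently
$$|\hat\theta(H)-\theta|\le C\sup_I|e_H'|\le C\int_I(|e_H'|+|e_H''|).$$
Lemma 1(a) gives $R(\hat\theta(H),\mathcal S)\le Cn^{-1/2}$.

Next let $h=n^{-1/(2s+d)}$. By Lemma 1(b), $E|e_h^{(i)}(x)|^2\le Ch^{2(s-i)}$ for $i=0,1,2$. On an interval $I'$ of length $h$, we use $\sup_{I'}|g|\le h^{-1}\int_{I'}|g|+\int_{I'}|g'|$ to obtain
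$$E\sup_{I'}|e_h^{(i)}|^2\le Ch^{2(s-i)},\qquad i=0,1 .$$
Put
$$Y=\sup_{x\in I,\ x\ne\theta}\frac{|e_h(x)-e_h(\theta)|}{|x-\theta|}.$$
Apply the bound with $i=1$ where $|x-\theta|\le h$, and with $i=0$ where $jh\le|x-\theta|\le(j+1)h$, $j\ge1$. This gives
$$EY^2\le Ch^{2(s-1)}\Big(1+\sum_{j\ge1}j^{-2}\Big).$$
By (A2), the maximizing property of $\hat\theta(h)$, and the bias bound for $\hat f_h'$,
$$\frac{c_0}{\phi}|\hat\theta(h)-\theta|^\phi\le f(\theta)-f(\hat\theta(h))\le|\hat\theta(h)-\theta|\,(Ch^{s-1}+Y).$$
Jensen's inequality now gives $R(\hat\theta(h),\mathcal P)\le Ch^\nu$.

Finally, let $\hat h\in\{H,h\}$ minimize $|\hat\theta(\hat h)-T^*|$, with $T^*$ as in the proof of Theorem 2. Then
$$|\hat\theta(\hat h)-\theta|\le2|T^*-\theta|+\min\{|\hat\theta(H)-\theta|,\ |\hat\theta(h)-\theta|\}.$$
Both upper bounds follow. Theorem 2 supplies the matching lower bound on $\mathcal P$. □
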